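# Layer-wise Fusion at Scale: The Sharp Consensus Cost of Exchange and Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized Federated Learning (DFL) works only if the clients' models stay close to one another. DecFus (Yang et al., 2026) lets a client either average a layer or copy it, and a copy is taken from the most dissimilar neighbor with probability $\gamma$. The resulting weights depend on the models, may have zero diagonal, and need not be doubly stochastic even in expectation. We determine what this costs in consensus error. First, we prove an $O(\eta^2)$ bound at every round, for every connected graph, every $\gamma\in(0,1)$ and every grouping of layers, with no assumption on the frequency of exchange. On $d$-regular graphs with $N$ clients, uniform weights and fixed $d$, its constant is $\mathrm{poly}(N)\exp(O(|\gamma-\frac1{d+1}|N))$. Second, we show that this exponent has the right order on every such graph under worst-case tie-breaking. For $\gamma>\frac1{d+1}$ and random regular graphs of degree at least four, it is attained under any tie-breaking. The polynomial bound originally stated for DecFus is therefore false in general. Third, when exchange partners are drawn from the averaging weights, we find the exact worst-case leading constants on every graph. Finally, error feedback gives polynomial constants and linear speedup for arbitrary exchanges, with no extra communication.

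## 1. Introduction

DFL replaces the server of federated learning by communication between neighbors. Its analysis rests on the consensus error, the mean squared distance between the local models and their average (Lian et al., 2017; Koloskova et al., 2020). With doubly stochastic weights, aggregation preserves this average and contracts the disagreement around it.

Layer exchange breaks both properties. A copied layer erases the one it replaces, and several clients may copy the same outlier. Yang et al. (2026) combine exchange with averaging in DecFus. Their Theorem 5.8 states a consensus bound of the classical form, assuming that exchange is not permanent. However, its proof uses preservation of the average (their Eq. (32)) and does not account for how partners are selected.

We show that partner selection decides whether the consensus constant is polynomial or exponential in the number of clients. Our contributions are as follows:

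- **Consensus for Unmodified DecFus:** Theorem 5.5 removes the impermanence assumption and bounds the error at every round, for all $\gamma\in(0,1)$ and all adaptive groupings.

- **A Sharp Exponent:** Theorem 5.6 gives matching lower bounds. On regular graphs of fixed degree, a polynomial worst-case constant exists exactly when $|\gamma-\frac1{d+1}|=O(\frac{\log N}{N})$.

- **Exact Constants for Neutral Exchange:** Theorem 5.8 identifies the best coefficients of noise and heterogeneity. It replaces the factor $N$ in the original bound by $O(\min\{N,\frac1{1-q}\})$, where $q$ bounds the exchange probability.

- **A Correction for Every Exchange Rule:** Theorem 5.9 removes the exponential cost by storing one residual vector per client.

## 2. Preliminaries and Related Work

There are $N\ge2$ clients on a connected undirected graph. The set $\mathcal G_i$ consists of client $i$ and its $d_i$ neighbors. The matrix $W$ is symmetric and doubly stochastic, with $w_{ij}>0$ exactly when $j\in\mathcal G_i$. Its smallest positive entry is $w$, and its eigenvalues are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N>-1$. We put $\lambda=\max_{k\ge2}|\lambda_k|$, $p=1-\lambda$ and $\Pi=I-\mathbf 1\mathbf 1^\top/N$.

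The objective is $f=\frac1N\sum_if_i$. All clients start from $\theta^0$, and $F=f(\theta^0)-\inf f<\infty$. Round $t=0,1,\dots$ has two steps:

- *Local step:* client $i$ forms $y_i^t=\theta_i^t-\eta g_i^t$, where $g_i^t$ is a stochastic gradient of $f_i$ at $\theta_i^t$.
- *Fusion:* for each layer $r$, it sets $\theta^{t+1}_{i,r}=\sum_jv^t_{ij,r}\,y^t_{j,r}$. Row $i$ of $V_r^t=[v^t_{ij,r}]$ is a probability vector supported on $\mathcal G_i$.

We write $\mathcal F_t$ and $\mathcal F_t^+$ for the histories before and after the local step.

In DecFus, client $i$ scores each layer by its smallest cosine similarity with a neighbor. Let $j^*\ne i$ attain this minimum. Layers scoring above a chosen quantile of the scores are averaged with weights $w_{ij}$. Each remaining layer is copied from $j^*$ with probability $\gamma$, and otherwise from a uniform member of $\mathcal G_i\setminus\{j^*\}$, a set that includes $i$ (Yang et al., 2026, Eq. (10)). Clients make these draws independently. The lowest-scoring layer is always exchanged, whatever the quantile.

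The quantity of interest is
$$\mathcal C_T=\frac1{NT}\sum_{t=0}^{T-1}\sum_{i=1}^N\mathbb E\|\theta_i^t-\bar\theta^t\|^2,\qquad \bar\theta^t=\frac1N\sum_i\theta_i^t .$$
With noise level $\sigma_l$ and heterogeneity $\sigma_g$, the main terms of the bound stated by Yang et al. are
$$\eta^2N\left(\frac{\sigma_l^2}{1-\tilde\rho}+\frac{\sigma_g^2+F/(\eta T)}{(1-\sqrt{\tilde\rho})^2}\right),\tag{1}$$
where $\tilde\rho$ is the contraction factor in their Lemma 5.6.

### 2.1. Related Work

For doubly stochastic weights, Koloskova et al. (2020) give bounds in terms of the spectral gap. Takezawa et al. (2026) improve the noise coefficient to $\frac1N\sum_{k\ge2}\lambda_k^2/(1-\lambda_k^2)$. Up to constants, this is the exchange-free case of our Theorem 5.8.

Other work asks for double stochasticity only in expectation (Bianchi et al., 2013), including learning with randomly sampled peers and model fragments (de Vos et al., 2023; Biswas et al., 2026). For pure averaging, Fagnani & Zampieri (2008) use second-moment operators, and Frasca & Hendrickx (2013) control the drift of the average by the decrease of disagreement. We use both ideas, and the factor $1-q+q/N$ already appears in the latter paper. Morral et al. (2014) allow state-dependent row-stochastic weights and obtain asymptotic results under a mean-square contraction hypothesis.

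Recent work treats time-varying row-stochastic networks (Liang et al., 2026; Wang et al., 2026). It requires positive self-weights in every round and strong connectivity over bounded windows. DecFus guarantees neither of these, nor a one-step contraction.

Our analysis of DecFus draws on interacting particle systems. The link between random copying and linear averaging goes back to Holley & Liggett (1975). Coexistence when local minorities are favored is known for threshold voter models (Cox & Durrett, 1991; Liggett, 1994). Adversarial bias was studied for random walks by Azar et al. (1996), and our exponential potentials adapt the gambler's-ruin martingale. The new step is a reduction from adaptive, vector-valued fusion to a controlled two-color process, which loses nothing in the order of the exponent.

## 3. Motivation

Two questions guide the analysis.

- Which feature of exchange determines the speed of consensus?
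- What must change to obtain constants as good as those of averaging?

For the first question, take a $d$-regular graph with *uniform weights* $w_{ij}=\frac1{d+1}$. An exchanging client $i$ copies $j\in\mathcal G_i$ with probability
$$\frac{1-\kappa}{d+1}+\kappa\,\mathbb 1\{j=j^*\},\qquad \kappa=\frac{(d+1)\gamma-1}{d}.\tag{2}$$
Suppose that $\kappa\ge0$ and that all clients exchange a layer which has two dissimilar versions. Let $S$ be the set holding the first version, and let $\partial S$ be the set of clients outside $S$ with a neighbor in $S$. Every client in $\partial S$ has $j^*\in S$, so the next set $S'$ satisfies
$$\mathbb E|S'|\ge(1-\kappa)|S|+\kappa|\partial S|.\tag{3}$$
When $\kappa>0$ and the graph expands, a rare version tends to grow. Both versions then survive, and training can pull them apart.

For the second question, (3) suggests two remedies. One can remove the bias $\kappa$, or record the displacement caused by an exchange and repay it.

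## 4. Methodology

We study three classes of fusion rules. In each, decisions may depend on the entire history.

### 4.1. Tilted Fusion

A rule is **$\beta$-tilted** if, given $\mathcal F_t^+$, the clients choose their weights independently and
$$\mathbb E[v^t_{ij,r}\mid\mathcal F_t^+]\ge e^{-\beta}w_{ij}\quad\text{for all }i,j,r.$$
For every $\gamma\in(0,1)$, DecFus is $\beta$-tilted with
$$e^{-\beta}=\min_{i,\ j\in\mathcal G_i}\frac{\min\{\gamma,(1-\gamma)/d_i\}}{w_{ij}}.$$
This holds for every cutoff schedule and every way of breaking ties. On a $d$-regular graph with uniform weights, put $\alpha=\min\{\gamma,(1-\gamma)/d\}$. Then $e^{-\beta}=(d+1)\alpha\ge1-d|\kappa|$, so $\beta\le e^\beta-1\le|\kappa|/\alpha$.

### 4.2. Neutral Fusion

A rule is **$q$-neutral** if, given $\mathcal F_t^+$, the clients act independently as follows. Client $i$ exchanges layer $r$ with a history-dependent probability at most $q$, and averages it otherwise. In an exchange it copies client $j$ with probability $w_{ij}$.

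The case $q=1$ permits any adaptive grouping. It includes DecFus on regular graphs with uniform weights and $\gamma=\frac1{d+1}$.

### 4.3. Compensated Fusion

We apply error feedback (Seide et al., 2014; Stich et al., 2018) to an arbitrary rule. Client $i$ keeps a residual $e_i^t$, initially zero, and sends
$$y_i^t=\theta_i^t-\eta g_i^t+e_i^t .$$
It fuses the received vectors as before and sets $e_i^{t+1}=\sum_jw_{ij}y_j^t-\theta_i^{t+1}$. An exchange now determines where the next gradient is evaluated, but its displacement is repaid in the next message.

## 5. Convergence Analysis

We use the three standard assumptions of Yang et al. (2026). Their fourth assumption, impermanent exchange, is not needed. All proofs are in the Appendix.

**Assumption 5.1** (Smoothness). Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 5.2** (Unbiasedness). Given $\mathcal F_t$, the $g_i^t$ are independent, with means $\nabla f_i(\theta_i^t)$.

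**Assumption 5.3** (Bounded Variance). Each $g_i^t$ has conditional variance at most $\sigma_l^2$, and $\frac1N\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma_g^2$ for all $x$.

### 5.1. DecFus with Arbitrary $\gamma$

For $x\in\mathbb R^N$, let $\operatorname{osc}(x)=\max_ix_i-\min_ix_i$. The following lemma takes the place of a spectral gap.

**Lemma 5.4.** *For a $\beta$-tilted rule, let $n=\lceil8eN^2w^{-2}e^{2\beta N/w}\rceil$. For all $r,t$ and every $\mathcal F_t$-measurable $x\in\mathbb R^N$,*
$$\mathbb E\big[\operatorname{osc}(V_r^{t+n-1}\cdots V_r^tx)^2\mid\mathcal F_t\big]\le\tfrac14\operatorname{osc}(x)^2 .$$

**Theorem 5.5.** *Let Assumptions 5.1–5.3 hold and let the rule be $\beta$-tilted. Put $\Lambda=63N^{5/2}w^{-2}e^{2\beta N/w}$. If $\eta L\Lambda\le1$, then for every $t$,*
$$\frac1N\sum_i\mathbb E\|\theta_i^t-\bar\theta^t\|^2\le\Lambda^2\eta^2(\sigma_l+\sigma_g)^2 .$$

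For the converse we allow the extra term that appears in (1). Call $\Lambda\ge1$ *admissible* for a rule if, for all problems satisfying Assumptions 5.1–5.3 and all $T$,
$$\eta L\Lambda\le1\quad\Longrightarrow\quad\mathcal C_T\le\Lambda^2\eta^2\Big((\sigma_l+\sigma_g)^2+\frac F{\eta T}\Big).\tag{4}$$
Let $\Lambda^*$ be the infimum of the admissible values.

**Theorem 5.6.** *Consider DecFus with $\gamma\in(0,1)$ on a connected $d$-regular graph with $d\ge2$ and uniform weights. Then*
$$(\Lambda^*)^2\ge\mu\,e^{\nu N}/102$$
*in each of the following cases, even if all clients have the same objective.*

**(a)** *The graph is arbitrary, $\kappa\ne0$, and ties for $j^*$ are broken by a suitable history-dependent rule. Here $\mu=\alpha^2/8$ and $\nu=|\kappa|\alpha\mu/d^2$.*

**(b)** *Ties are broken in any way, $\kappa>0$, and for some $\epsilon\in(0,\frac12]$ every set with $|S|\le\epsilon N$ has $|\partial S|\ge\frac32|S|$. Here $\mu=(1-\kappa)\epsilon/3$ and $\nu=\kappa\mu/2$.*

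**(c)** *The graph is complete, ties are broken in any way, and $\kappa>0$. The grouping is replaced by independent coins, so that each client exchanges with probability $q\in(0,1]$ and averages otherwise. Here $\mu=q^2\kappa^2(1-\kappa)/4$ and $\nu=\mu/4$.*

**Remark 1.** Fix $d\ge2$ and keep $\gamma$ in a compact subinterval of $(0,1)$. On every connected $d$-regular graph, Theorems 5.5 and 5.6(a) give, for the worst tie-breaking,
$$c|\kappa|N-C\ \le\ \log\Lambda^*\ \le\ C|\kappa|N+\tfrac52\log N+C .$$
The constants $c,C>0$ depend only on $d$ and the interval.

For each $d\ge4$ there is an $\epsilon>0$ such that a random $d$-regular graph satisfies the expansion condition in (b) with probability tending to one (Hoory et al., 2006, Theorem 4.16). On these graphs the same estimate holds under any tie-breaking when $\kappa>0$. This includes the value $\gamma=0.4$ used by Yang et al.

**Remark 2.** Case (c) contradicts Theorem 5.8 of Yang et al. even when every client averages in most rounds. The formula in their Lemma 5.6 gives $1-\tilde\rho\ge q/4$, with $q$ the exchange probability. Our example has $L=1$ and $\sigma_g=0$. Multiplying its parameters and noise by $s$, and its loss by $s^2$, scales both sides of (4) equally. As $s\to0$, their constants $\widetilde D_1,\widetilde D_2$ tend to $\frac12$ and $1$. Their theorem would thus give (4) on this example with $\Lambda=O(\sqrt N/q)$, which our proof rules out for large $N$. Reading their $q$ per pair of clients changes only a polynomial factor.

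### 5.2. Neutral and Compensated Fusion

Let $w_i$ be row $i$ of $W$, written as a column. Put $\Gamma_i=\operatorname{diag}(w_i)-w_iw_i^\top$, $N_q=N-q(N-1)$ and $P=(I-W)^+$, the pseudoinverse. Define
$$\mathcal T(M)=WMW+q\sum_iM_{ii}\Gamma_i,\qquad H=\sum_{k\ge1}\mathcal T^k(\Pi),$$
$$A=\frac{\operatorname{tr}H}N,\qquad B=\lambda_{\max}\big(P(H-WHW)P\big),\qquad\tau=1+\|H\|_2 .$$

**Lemma 5.7.** *The series for $H$ converges. Let $K=(I-W^2)^+$ and $h=\frac N{N_q}\max_iK_{ii}$. Then $\frac1{2p}\le\tau\le\frac1p+qh$, and*
$$A\le\frac1N\sum_{k\ge2}\frac{\lambda_k^2}{1-\lambda_k^2}+qh\frac{N-1}N,\qquad B\le\max_{k\ge2}\left[\frac{\lambda_k^2}{(1-\lambda_k)^2}+qh\frac{1+\lambda_k}{1-\lambda_k}\right].$$
*The last two bounds are equalities when $K$ has constant diagonal, as on vertex-transitive graphs with uniform weights.*

Below, $c$ and $C$ are positive absolute constants, and
$$\mathcal R=\eta^2\Big[\Big(A+\frac1{N_qp}\Big)\sigma_l^2+\Big(B+\frac1{p^2}\Big)\sigma_g^2\Big]+\frac{\eta F}{p^2T}.$$

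**Theorem 5.8.** *Let Assumptions 5.1–5.3 hold and let the rule be $q$-neutral, with $q\in[0,1]$. If $\eta L\tau\le c$ and $T\ge\tau$, then*
$$\mathcal C_T\le\eta^2(A\sigma_l^2+B\sigma_g^2)+C\tau\Big(\eta L+\frac1T\Big)\mathcal R .$$
*Conversely, for all $W,q,\sigma_l,\sigma_g$ there are a problem and a $q$-neutral rule such that $\lim_{T\to\infty}\mathcal C_T=\eta^2(A\sigma_l^2+B\sigma_g^2)$ for every $\eta$.*

**Remark 3.** For $\eta\propto T^{-1/2}$ the remainder is $O(\eta^3)$, so $A$ and $B$ are the exact leading constants. Since $h\le N/(N_qp)$, we also obtain
$$\mathcal C_T=O\left(\min\Big\{N,\frac1{1-q}\Big\}\,\eta^2\Big(\frac{\sigma_l^2}p+\frac{\sigma_g^2}{p^2}\Big)+\frac{\eta F}{p^2T}\right).$$
Our step-size conditions depend on the network, unlike the one printed by Yang et al. They hold for $\eta\propto T^{-1/2}$ once $T$ is large.

**Theorem 5.9.** *Let Assumptions 5.1–5.3 hold and apply compensation to any fusion rule. Evaluate $A,B,\tau,\mathcal R$ at $q=0$, and put $\tau'=\tau+1/w$ and $\mathcal R'=\mathcal R+\eta^2(\sigma_l^2+\sigma_g^2/p)/w$. If $\eta L\tau'\le c$ and $T\ge\tau'$, then*
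$$\mathcal C_T\le C\mathcal R',\qquad\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar\theta^t)\|^2\le C\Big(\frac F{\eta T}+\frac{\eta L\sigma_l^2}N+L^2\mathcal R'\Big).$$

**Remark 4.** For $F,\sigma_l>0$ and large $T$, the choice $\eta=\sqrt{NF/(L\sigma_l^2T)}$ gives the rate $O(\sqrt{LF\sigma_l^2/(NT)})$, plus network terms of order $1/T$.

## 6. Comparison on Standard Topologies

This paper reports no experiments. Table 1 evaluates the bounds analytically for uniform weights. The pair $(1/p,K_{ii})$ has order $(N^2,N)$ on the ring, $(N,\log N)$ on the square torus, and $(1,1)$ on a vertex-transitive expander of bounded degree.

*Table 1.* Orders of the coefficients of $(\eta^2\sigma_l^2,\ \eta^2\sigma_g^2)$. The two neutral columns are attained.

| Topology | (1) with $\tilde\rho=\lambda^2$ | Neutral, $q=1$ | Neutral, $q\le\frac12$ | Compensated |
|---|---|---|---|---|
| Ring | $(N^3,N^5)$ | $(N^2,N^4)$ | $(N,N^4)$ | $(N,N^4)$ |
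| Torus | $(N^2,N^3)$ | $(N\log N,N^2\log N)$ | $(\log N,N^2)$ | $(\log N,N^2)$ |
| Expander | $(N,N)$ | $(N,N)$ | $(1,1)$ | $(1,1)$ |

## 7. Conclusion

For small steps, DecFus has consensus error $O(\eta^2)$ however often it exchanges layers. Its worst-case constant is exponential in the product of the network size and the bias of partner selection. Neutral selection gives exact polynomial constants, and error feedback gives polynomial constants for every selection rule.

Our exponents match on regular graphs only up to factors depending on the degree. For $\gamma<\frac1{d+1}$, the lower bound uses adversarial ties. We analyze one local step per round, and we have not tested whether the two remedies retain the empirical gains of DecFus.

## A. Appendix

We stack the vectors $\theta_i^t$, $y_i^t$, $g_i^t$ and $\nabla f_i(\theta_i^t)$ as the rows of $\Theta_t$, $Y_t$, $G_t$ and $\nabla_t$. Unmarked matrix norms and inner products are Frobenius, and $\|X\|_M^2=\operatorname{tr}(X^\top MX)$. All iterates have finite second moments by Assumptions 5.1 and 5.3.

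### A.1. Proof of Theorem 5.5

#### A.1.1. Proof Idea

We represent the product of fusion matrices by a two-color copying process. An exponential function of the size of one color class increases in expectation until a color disappears. This bounds the time needed to contract oscillations.

#### A.1.2. Proof of Lemma 5.4

Condition on $\mathcal F_t$, write $\Phi=V_r^{t+n-1}\cdots V_r^t$, and fix a set $S$ of clients. Given the whole training run, draw indices $J_i^s$ independently, with $\Pr(J_i^s=j)=v^s_{ij,r}$. Set $S_t=S$ and $S_{s+1}=\{i:J_i^s\in S_s\}$.

Call a set *mixed* if it is neither empty nor full. By induction, $\Pr(i\in S_{t+n}\mid\text{run})=(\Phi\mathbf 1_S)_i$. Therefore
$$\operatorname{osc}(\Phi\mathbf 1_S)\le\Pr(S_{t+n}\text{ is mixed}\mid\text{run}).\tag{5}$$

Now condition only on $\mathcal F_s^+$ and the earlier indices. The $J_i^s$ are then independent, lie in $\mathcal G_i$, and satisfy $\Pr(J_i^s=j)\ge e^{-\beta}w_{ij}$. Put
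$$a_i=(W\mathbf 1_{S_s})_i,\qquad\xi_i=\mathbb 1\{i\in S_{s+1}\},\qquad\ell=\frac{2\beta}w+\frac1N .$$
If $a_i\in\{0,1\}$, then $\xi_i=a_i$. Otherwise $w\le a_i\le1-w$. Convexity gives $\sinh(a\ell/2)\le a\sinh(\ell/2)$ for $a\in[0,1]$, which is equivalent to $a(e^\ell-1)\ge e^{\ell(1-a)/2}(e^{\ell a}-1)$. Hence
$$\mathbb Ee^{\ell\xi_i}-1\ge e^{-\beta}a_i(e^\ell-1)\ge e^{-\beta+\ell w/2}(e^{\ell a_i}-1)\ge\Big(1+\frac w{2N}\Big)(e^{\ell a_i}-1).$$
Since $e^{\ell a_i}-1\ge w/N$, we get $\mathbb Ee^{\ell\xi_i}\ge e^{\ell a_i}+w^2/(2N^2)$.

If $S_s$ is mixed, connectivity provides some $i$ with $0<a_i<1$. Multiplying over $i$ and using $\sum_ia_i=|S_s|$ gives the conditional bound
$$\mathbb Ee^{\ell|S_{s+1}|}\ge e^{\ell|S_s|}+\frac{w^2}{2N^2}\mathbb 1\{S_s\text{ is mixed}\}.$$
The potential never exceeds $e^{\ell N}$, and an unmixed set stays unmixed. Taking expectations and summing over $n$ rounds yields
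$$n\Pr(S_{t+n}\text{ is mixed})\le2N^2w^{-2}e^{\ell N}\le n/4 .$$
By (5), $\mathbb E\operatorname{osc}(\Phi\mathbf 1_S)\le\frac14$.

Finally, write $x=(\min x)\mathbf 1+\int_{\min x}^{\max x}\mathbf 1_{\{i:x_i>u\}}\,du$. Since $\operatorname{osc}$ is a seminorm vanishing on constants, $\mathbb E\operatorname{osc}(\Phi x)\le\frac14\operatorname{osc}(x)$. Row-stochasticity gives $\operatorname{osc}(\Phi x)\le\operatorname{osc}(x)$ on every run. The bound on the square follows. ∎

#### A.1.3. Detailed Proof of Theorem 5.5

Let $\omega(X)^2$ be the sum of the squared oscillations of the columns of $X$. Then $\omega$ is a seminorm that no fusion step increases, and
$$\tfrac4N\|\Pi X\|^2\le\omega(X)^2\le2\|\Pi X\|^2 .$$
Put $o_t=(\mathbb E\,\omega(\Theta_t)^2)^{1/2}$ and $\sigma=\sigma_l+\sigma_g$. Let $o$ be the maximum of $o_t$ over an arbitrary finite horizon. Comparing each gradient with $\nabla f_i(\bar\theta^s)$ gives
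$$(\mathbb E\,\omega(G_s)^2)^{1/2}\le\sqrt{2N}\,(\sigma+Lo_s/2).$$

Unroll the recursion for $n$ rounds. Apply Lemma 5.4 to each column of $\Theta_t$, and non-expansiveness to the $n$ gradient terms. Since $n\sqrt{2N}\le\Lambda/2$,
$$o_{t+n}\le\tfrac12o_t+\tfrac12\eta\Lambda(\sigma+Lo/2)\le\tfrac34o+\tfrac12\eta\Lambda\sigma .$$
The last bound also holds at times below $n$, because $o_0=0$. Thus $o\le2\eta\Lambda\sigma$, and $\frac1N\mathbb E\|\Pi\Theta_t\|^2\le o^2/4\le\Lambda^2\eta^2\sigma^2$. ∎

### A.2. Proof of Theorem 5.6

#### A.2.1. The Example and a Reduction

Let $\Lambda\ge1$ be admissible. Set $\eta=1/\Lambda$, $\sigma_l=\sqrt\mu/4$ and $u_1=\eta\sigma_l$. All clients start at $u=0$ and share the objective
$$f(u)=\begin{cases}-u^2/2,&|u|\le1,\\(|u|-2)^2/2-1,&|u|>1.\end{cases}$$
The stochastic gradient is $f'(u)\pm\sigma_l(1-|u|/u_1)_+$, with independent fair signs. Thus $L=F=1$ and $\sigma_g=0$.

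The model has one layer, which the DecFus grouping always exchanges. Adding constant nonzero layers would change nothing.

- In case (a), the layer is the scalar $3+u$. It stays positive, so all cosines equal one and every neighbor is a valid choice of $j^*$.
- In cases (b) and (c), the layer is $(1,u)$, and the loss ignores the first coordinate. The cosine between two layers decreases strictly with $|\arctan u-\arctan u'|$.

Define $u_{t+1}=u_t-\eta f'(u_t)$. This sequence is nondecreasing and at most $2$. By Bernoulli's inequality,
$$u_t\ge\min\{1,u_1(1+\eta)^{t-1}\}\ge\min\{1,t\sigma_l/\Lambda^2\}.$$

The first local step sends each client to $\pm u_1$ with a fair sign. Each later local step maps $[-u_t,u_t]$ into $[-u_{t+1},u_{t+1}]$, and endpoints to the corresponding endpoints. For $|u|\ge u_1$, this holds because $u-\eta f'(u)$ is odd and nondecreasing. For $|u|<u_1$, the new value has modulus at most $u_1+\eta|u|\le u_2$.

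We show below that, for every even $t\ge2$,
$$\Pr\big(u_t\text{ or }-u_t\text{ is held by fewer than }\mu N\text{ clients at time }t\big)\le3(t+1)e^{-\nu N}.\tag{6}$$

To see that this suffices, take $T=\lceil16\Lambda^2/\mu\rceil$ and suppose that $T\le e^{\nu N}/6$. At least $T/4$ even times lie in $[T/4,T-1]$. At each of them $u_t\ge1$, and the probability in (6) is at most $\frac12$. When both endpoints are held by at least $\mu N$ clients, the empirical variance is at least $2\mu u_t^2$. Hence $\mathcal C_T\ge\mu/4$.

But (4) gives $\mathcal C_T\le\mu/16+\Lambda/T\le\mu/8$, a contradiction. Therefore $17\Lambda^2/\mu\ge T>e^{\nu N}/6$, as claimed.

#### A.2.2. Proof of (6)

We use standard concentration bounds. If $Z$ is a sum of independent indicators and $\ell>0$, then
$$\mathbb Ee^{-\ell Z}\le e^{-\frac\ell{1+\ell}\mathbb EZ},\qquad\Pr(Z<\tfrac12\mathbb EZ)\le e^{-\mathbb EZ/8}.\tag{7}$$
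If $Z$ is a function of $k$ independent variables, each of which can change it by at most $b$, then (McDiarmid, 1989)
$$\mathbb Ee^{-\ell Z}\le e^{-\ell\mathbb EZ+\ell^2kb^2/8}.\tag{8}$$

In cases (a) and (b), only the two endpoints ever occur. Let $S_t$ be the set of clients with $u>0$ just before fusion in round $t$. The set $S_0$ is uniformly random, and later local steps preserve signs. We will find $\ell$ with $\ell\mu=\nu$ such that
$$\mathbb E[e^{-\ell|S_{t+k}|}\mid\mathcal F_t^+]\le e^{-\ell|S_t|}+e^{-2\ell\mu N}.\tag{9}$$
Here $k=2$ and $t$ is even in case (a), while $k=1$ in case (b).

For both choices of $\ell$ below, (7) gives $\mathbb Ee^{-\ell|S_0|}\le e^{-2\ell\mu N}$. Iterating (9) and applying Markov's inequality then gives $\Pr(|S_t|<\mu N)\le(t+1)e^{-\nu N}$ for even $t$. The same argument applies to the complement, and (6) follows.

**Case (a).** At each even time, choose a sign held by at most $N/2$ clients and favor it for two rounds. If $\kappa>0$, this means selecting a $j^*$ of that sign whenever possible. If $\kappa<0$, it means selecting a $j^*$ of the other sign whenever possible.

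Put $\ell=|\kappa|\alpha/d^2$, and write $S,S',S''$ for $S_t,S_{t+1},S_{t+2}$. Call $i$ *active* if both signs occur in $\mathcal G_i$, and let $a(S)$ count the active clients. Only their next signs are random. Let $b(S)$ count the clients that see both signs in $\mathcal G_i\setminus\{i\}$.

Suppose first that $S$ is favored. If $j^*$ were a uniformly random neighbor, the mean copying matrix from (2) would be doubly stochastic. Favoring adds at least $|\kappa|/d$ to the probability of joining $S'$ at each client counted by $b(S)$, and changes nothing elsewhere. Thus
$$\mathbb E|S'|\ge|S|+|\kappa|\,b(S)/d .$$
The same holds in the second round. With $Z=|S'|+|\kappa|\,b(S')/d$, inequality (8) gives
$$\mathbb E[e^{-\ell|S''|}\mid\mathcal F_{t+1}^+]\le e^{-\ell Z+\ell^2a(S')/8}.$$
We now use three facts.

1. $a(S')\le(d+1)a(S)$, because a client with no active member in $\mathcal G_i$ remains inactive.
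2. $Z$ depends on $a(S)$ independent signs, and each can change it by at most $2$.
3. $\mathbb E\,b(S')\ge\alpha\,a(S)$. Indeed, by regularity at least $a(S)$ clients have an active neighbor. Each such client has a second neighbor. The active neighbor takes either sign with probability at least $\alpha$, independently of the second.

Applying (8) to $Z$ gives
$$\mathbb Ee^{-\ell|S''|}\le\exp\left(-\ell|S|-\ell\,a(S)\Big[\frac{|\kappa|\alpha}d-\frac{\ell(d+5)}8\Big]\right)\le e^{-\ell|S|}.$$

If $S$ is not favored, then $|S|\ge N/2$. Each member independently copies itself in both rounds with probability $((1-\gamma)/d)^2\ge\alpha^2$. By (7), $\mathbb Ee^{-\ell|S''|}\le e^{-\ell\alpha^2N/4}=e^{-2\ell\mu N}$. This proves (9).

**Case (b).** Put $\ell=\kappa/2$. If $|S_t|\le\epsilon N$, then (3) gives $\mathbb E|S_{t+1}|\ge(1+\ell)|S_t|$. Otherwise it gives $\mathbb E|S_{t+1}|\ge3\mu N$. In both situations, (9) follows from (7) and $1+\ell\le\frac32$.

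**Case (c).** Let $n_\pm$ and $n'_\pm$ count the clients at the two endpoints just before and just after fusion. Consider the condition
$$n_+,\ n_-\ge\mu N,\qquad n_++n_-\ge q\kappa N/2 .\tag{10}$$
Under (10), every client's most dissimilar neighbor is at an endpoint. For a client at one endpoint, it is at the other. By (2),
$$\mathbb E(n'_++n'_-)\ge q\kappa N,\qquad\mathbb En'_\pm\ge q\big[(1-\kappa)n_\pm+\kappa n_\mp\big]\ge2\mu N .$$
All three counts are sums of conditionally independent indicators, with means at least $2\mu N$. By (7), fusion destroys (10) with probability at most $3e^{-\mu N/4}$. Local steps do not decrease the counts. After the first local step, (10) fails with probability at most $2e^{-N/16}$. A union bound gives (6). ∎

### A.3. Proofs of Theorems 5.8 and 5.9

#### A.3.1. Proof of Lemma 5.7

The map $\mathcal T$ is linear and preserves the cone of matrices $M\succeq0$ with $M\mathbf 1=0$. Since $\sum_i\Gamma_i=I-W^2$,
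$$\mathcal T(\Pi)=\Pi-\frac{N_q}N(I-W^2)\preceq\Big(1-\frac{N_qp}N\Big)\Pi .\tag{11}$$
Thus $\mathcal T^k\to0$ geometrically on this cone. The series converges, and $H=\mathcal T(H+\Pi)$. Also, $\mathcal T(M)\succeq WMW$ implies $H+\Pi\succeq K$, so $\tau\ge1/(1-\lambda^2)\ge1/(2p)$.

The matrix $\widetilde H=K+qh\Pi$ has diagonal entries at most $\frac{N_q}Nh+q\frac{N-1}Nh=h$. Therefore
$$\Pi+\mathcal T(\widetilde H)\preceq\Pi+W\widetilde HW+qh(I-W^2)=\widetilde H .$$
Iteration gives $H+\Pi\preceq\widetilde H$, which bounds $A$ and $\tau$. It also gives
$$H-WHW=W\Pi W+q\sum_i(H+\Pi)_{ii}\Gamma_i\preceq W\Pi W+qh(I-W^2),$$
which bounds $B$. If $K$ has constant diagonal, the matrix inequalities in this paragraph are equalities. ∎

#### A.3.2. The Effect of One Round

We treat both theorems together.

- For a neutral rule, set $X_t=\Theta_t$, $\vartheta=0$, $\tau'=\tau$ and $\mathcal R'=\mathcal R$.
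- For a compensated rule, let $X_t$ have rows $\theta_i^t+e_i^t$, and set $q=0$ and $\vartheta=1/w$.

In both cases $Y_t=X_t-\eta G_t$ and $X_{t+1}=WY_t+U_t$. Given $\mathcal F_t^+$, the rows of $U_t$ are independent and centered, and row $i$ has second moment at most $q\|Y_t\|^2_{\Gamma_i}$. Hence, for $M\succeq0$,
$$\mathbb E\|X_{t+1}\|_M^2\le\mathbb E\|Y_t\|^2_{\mathcal T(M)}.\tag{12}$$

Each fused layer is a convex combination of the $y^t_{j,r}$ with $j\in\mathcal G_i$. Its squared distance from $(WY_t)_{i,r}$ is therefore at most $w^{-1}\sum_jw_{ij}\|y^t_{j,r}-(WY_t)_{i,r}\|^2$. Consequently,
$$\|\Theta_{t+1}-X_{t+1}\|^2\le\vartheta\,\|Y_t\|^2_{I-W^2}.\tag{13}$$

Let $\bar x_t$ be the mean of the rows of $X_t$. We measure heterogeneity at a slowly moving point, defined by $a_0=\theta^0$ and $a_{t+1}=a_t+p(\bar x_t-a_t)$.

For a sequence of $N$-row matrices, write $[Z]^2=\frac1{NT}\sum_{t<T}\mathbb E\|Z_t\|^2$. Put
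$$x=[\Pi X],\qquad m=[\Theta-\mathbf 1\bar x^\top],\qquad z=[\mathbf 1(\bar x-a)^\top],\qquad y=[(I-W^2)^{1/2}Y],$$
$$\rho=x+m+z+\frac{\eta\sigma_g}p,\qquad\mathcal E=9\eta L\rho^2+\frac{2\eta^2\sigma_g^2}{p^2T}.$$

**Lemma A.1.** *Let $\eta L\le1$, $M\succeq0$ and $M\mathbf 1=0$. Put $Q(M)=\sigma_l^2\operatorname{tr}M/N+\sigma_g^2\lambda_{\max}(P(M-WMW)P)$. Then*
$$\mathcal I(M):=\frac1{NT}\sum_{t<T}\mathbb E\big(\|Y_t\|_M^2-\|X_t\|_M^2\big)\le\eta^2Q(M)+\|M\|_2\,\mathcal E .$$

*Proof.* Let $Z_t$ have rows $\nabla f_i(a_t)-\nabla f(a_t)$, and put $D_t=\Pi\nabla_t-Z_t$. The assumptions give
$$\|Z_t\|^2\le N\sigma_g^2,\qquad[D]\le L(m+z),\qquad\|Z_{t+1}-Z_t\|\le Lp\sqrt N\,\|\bar x_t-a_t\| .$$
Expanding the square and using independence of the noise,
$$\mathbb E\big(\|Y_t\|_M^2-\|X_t\|_M^2\big)\le\eta^2\sigma_l^2\operatorname{tr}M+\eta^2\mathbb E\|Z_t+D_t\|_M^2-2\eta\,\mathbb E\langle X_t,M(Z_t+D_t)\rangle .\tag{14}$$

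We handle $\langle X_t,MZ_t\rangle$ by a finite-horizon form of the Poisson-equation method (Benveniste et al., 1990). Let $P_k=\sum_{j<k}W^j\Pi=(I-W^k)P$, so that $\|P_k\|_2\le1/p$. Define $\phi_t=\mathbb E\langle X_t,P_{T-t}MZ_t\rangle$. Then $\phi_0=\phi_T=0$.

Put $k=T-1-t$. From $P_{k+1}=\Pi+WP_k$ and $WX_t=\mathbb E[X_{t+1}\mid\mathcal F_t]+\eta W\nabla_t$, we obtain
$$-\mathbb E\langle X_t,MZ_t\rangle=\phi_{t+1}-\phi_t+\mathbb E\langle X_{t+1},P_kM(Z_t-Z_{t+1})\rangle+\eta\,\mathbb E\langle Z_t+D_t,WP_kMZ_t\rangle .$$
Insert this into (14) and sum over $t$. The $\phi$ terms cancel, and the term containing $X_T$ vanishes because $P_0=0$.

The terms quadratic in $Z_t$ are $\eta^2$ times
$$\langle Z_t,(I+2WP_k)MZ_t\rangle=\langle PZ_t,(M-WMW)PZ_t\rangle-2\langle Z_t,W^{k+1}PMZ_t\rangle .$$
This identity uses $\Pi+2WP=(I+W)P$ and $Z_t=(I-W)PZ_t$. The first term on the right gives the heterogeneity part of $Q(M)$. The absolute values of the second term sum to at most $2\|M\|_2N\sigma_g^2/p^2$.

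By Cauchy–Schwarz, the remaining terms contribute to $\mathcal I(M)$ at most $\|M\|_2$ times
$$2\eta^2\sigma_g[D]+\eta^2[D]^2+2\eta x[D]+2\eta Lxz+2\eta^2[D]\sigma_g/p\ \le\ 9\eta L\rho^2 .\qquad∎$$

#### A.3.3. Detailed Proof of the Upper Bounds

We write $\lesssim$ for inequality up to an absolute constant, and take $c\le\frac12$. Then $\eta L\le\frac12$, and $\eta L/p\le1$ by Lemma 5.7.

*Disagreement.* Apply (12) with $M=H+\Pi$, and then with $M=\Pi$ using (11). Summing over $t$ and applying Lemma A.1 gives
$$x^2\le\mathcal I(H)\le\eta^2(A\sigma_l^2+B\sigma_g^2)+\tau\mathcal E,\tag{15}$$
$$\frac{N_q}Ny^2\le\mathcal I(\Pi)\le\eta^2\Big(\sigma_l^2+\frac{2\sigma_g^2}p\Big)+\mathcal E.\tag{16}$$
By (13), $m\le x+\sqrt\vartheta\,y$. Since $N_q=N$ whenever $\vartheta>0$, it follows that $x^2+m^2\lesssim\mathcal R'+\tau'\mathcal E$.

*Motion of the mean.* Let $\bar\nabla_t$ be the mean of the rows of $\nabla_t$. Then $\bar x_{t+1}=\bar x_t-\eta\bar\nabla_t+\zeta_t$, where $\zeta_t$ is a martingale difference. Independence across clients gives
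$$s^2:=\frac1T\sum_{t<T}\mathbb E\|\zeta_t\|^2\le\frac{\eta^2\sigma_l^2+qy^2}N .\tag{17}$$
By (16) and $1/p\le2\tau$, we have $s^2/p\lesssim\mathcal R'+\tau'\mathcal E$.

Let $g^2$ and $\bar g^2$ be the time averages of $\mathbb E\|\nabla f(\bar x_t)\|^2$ and $\mathbb E\|\bar\nabla_t\|^2$. Smoothness gives
$$\mathbb Ef(\bar x_{t+1})\le\mathbb Ef(\bar x_t)-\eta\,\mathbb E\langle\nabla f(\bar x_t),\bar\nabla_t\rangle+\frac L2\mathbb E\big(\eta^2\|\bar\nabla_t\|^2+\|\zeta_t\|^2\big).$$
The time average of $\mathbb E\|\nabla f(\bar x_t)-\bar\nabla_t\|^2$ is at most $L^2m^2$. Polarizing the inner product and summing therefore yields
$$g^2+\frac12\bar g^2\le\frac{2F}{\eta T}+\frac{Ls^2}\eta+L^2m^2 .\tag{18}$$

*Lag of the moving point.* We have
$$\bar x_{t+1}-a_{t+1}=(1-p)(\bar x_t-a_t)-\eta\bar\nabla_t+\zeta_t .$$
Unroll this recursion. Minkowski's inequality for the drift and orthogonality of the $\zeta_t$ give $z\le\eta\bar g/p+s/\sqrt p$. By (18) and $\eta L/p\le1$,
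$$z^2\lesssim\frac{\eta F}{p^2T}+\frac{s^2}p+m^2\lesssim\mathcal R'+\tau'\mathcal E .$$

*Closing the estimate.* Together these bounds give $\rho^2\lesssim\mathcal R'+\tau'\mathcal E$. Moreover, $\tau'\mathcal E\le9c\rho^2+2\mathcal R'$, because $T\ge\tau'$. For a sufficiently small absolute constant $c$, we conclude that
$$\rho^2\lesssim\mathcal R',\qquad\mathcal E\lesssim(\eta L+1/T)\,\mathcal R' .$$

For a neutral rule, $\mathcal C_T=x^2$. Hence (15) gives the upper bound in Theorem 5.8.

For a compensated rule, $\mathcal C_T\le m^2\lesssim\mathcal R'$. The time average of $\mathbb E\|\nabla f(\bar\theta^t)\|^2$ is at most $2g^2+2L^2m^2$. Inequalities (17) and (18), with $q=0$, complete the proof of Theorem 5.9. ∎

#### A.3.4. The Converse in Theorem 5.8

The matrix $P(H-WHW)P$ is positive semidefinite and annihilates $\mathbf 1$. Choose a top eigenvector $b\perp\mathbf 1$, scaled so that $\|b\|^2=N\sigma_g^2$. Use one scalar layer, objectives $f_i(u)=b_iu$, and independent gradient noise $\pm\sigma_l$. Then $f\equiv0$ and all assumptions hold. Let every client exchange with probability exactly $q$.

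Here $Z_t=b$ and $D_t=0$, and both (12) and (14) are equalities. The proof of Lemma A.1 therefore gives $\mathcal I(H)=\eta^2Q(H)+O(1/T)$. Summing (12) with $M=H+\Pi$ gives
$$\mathcal C_T=\mathcal I(H)-\frac1{NT}\mathbb E\|X_T\|^2_{H+\Pi}.$$
By (11) and (12), each fusion step contracts the root mean square disagreement by a fixed factor below one. Each local step adds at most $\eta\sqrt N(\sigma_l+\sigma_g)$ to it. Thus $\mathbb E\|\Pi X_T\|^2$ stays bounded, and
$$\mathcal C_T\to\eta^2Q(H)=\eta^2(A\sigma_l^2+B\sigma_g^2).\qquad∎$$
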